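\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{The Limits of Weighted Proportionality for Superadditive Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Li and Wu proved that indivisible chores with additive costs always admit an allocation that is weighted proportional up to any item (WPROPX). In this paper, we ask how far this guarantee extends to superadditive costs. For every vector of shares, we determine the best approximation ratio that can be guaranteed for two problems: weighted proportionality up to one item under arbitrary superadditive costs, and WPROPX under superadditive costs that are responsive, i.e., consistent with each agent's own ranking of the chores. The two ratios coincide. They equal $1$ if and only if every share is the reciprocal of an integer, and their supremum over all shares is $1+\frac12+\frac16+\frac1{42}+\cdots\approx1.691$. We then turn to deterministic algorithms that see only the shares and the rankings. For responsive superadditive costs, their optimal WPROPX ratio is exactly $25/12$, compared with $2$ for additive costs. Finally, without responsiveness, we show that the worst-case WPROPX ratio for superadditive costs lies between $1.691$ and $2$. Its exact value remains open.
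\end{abstract}

\section{Introduction}

When a group of agents divides a set of chores, a basic requirement is that nobody bears more than her share of the total cost. If the chores are indivisible, this requirement has to be relaxed. An allocation is \emph{weighted proportional up to one item} (WPROP1) if every agent meets her share after dropping some chore, and \emph{up to any item} (WPROPX) if she meets it whichever chore she drops. For additive costs, Li, Li and Wu~\cite{LLW} showed that a WPROPX allocation exists for every vector of shares. They also showed that the agents' rankings of the chores suffice for a $2$-approximation, and that this ratio is optimal.

Costs are often not additive, and it is natural to ask how much of these results depends on additivity. For subadditive costs, nothing survives. If every nonempty bundle costs $1$, then with $n$ equal shares and more than $n$ chores, the trivial ratio $n$ cannot be improved (see Li, Wang and Zhou~\cite{LWZ}). The more promising class is that of \emph{superadditive} costs, where doing two sets of chores together costs at least as much as doing them separately. Such costs model fatigue, or a penalty for every full shift worked. Proportionality remains meaningful for them, because every partition into $n$ bundles contains a bundle with at most $1/n$ of the total cost.

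Two facts suggest that the existence theorem might extend to this class. First, it holds for superadditive costs and equal shares, as follows from the work of Akrami and Rathi~\cite{AR}. Second, it holds for arbitrary shares if the costs are supermodular (Section~\ref{sec:warmup}). Nevertheless, it fails already for two agents. Take shares $2/3$ and $1/3$, eighteen chores, and the costs $\lfloor |S|/10\rfloor$ and $\lfloor |S|/7\rfloor$. Any ratio below $3/2$ allows the first agent at most ten chores and the second at most seven, so one chore is left over. We determine how large this loss can be, and for which shares it occurs.

\subsection{Main Results}

Let $\bs=(s_1,\ldots,s_n)$ be positive shares that sum to $1$, and define
\begin{equation}\label{eq:rho}
\rho(\bs)=\min\Big\{\alpha\ge1 \;:\; \sum_{i=1}^n \frac{1}{\lceil 1/(\alpha s_i)\rceil}\ge 1\Big\}.
\end{equation}
In words, we scale the shares by $\alpha$, round each of them down to a unit fraction (the reciprocal of a positive integer), and ask that they still sum to at least $1$. A cost function is \emph{responsive} if the agent has a ranking of the chores such that replacing a chore by a worse one never lowers her cost. Different agents may have different rankings. Additive costs are responsive, and so is every nondecreasing function of an additive workload.

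Our first result shows that $\rho(\bs)$ is the exact limit. It is proved in Theorem~\ref{thm:main}.

\medskip
\noindent{\bf Result 1.1} (Optimal Ratio){\bf .}
{\em For superadditive costs, a $\rho(\bs)$-WPROP1 allocation always exists. If the costs are also responsive, a $\rho(\bs)$-WPROPX allocation always exists. Neither ratio can be improved for any $\bs$, even when costs depend only on the number of chores. In particular, in both settings an exact allocation is guaranteed if and only if every share is a unit fraction.}
\medskip

The hard instances are simple, and the main work is to show that nothing worse exists. The bid-and-take algorithm of~\cite{LLW} charges each chore to its cheapest active agent and sums the charges, which requires additivity. Replacing an agent by several equal-share copies also fails, since the union of their bundles can cost much more than the bundles do separately. Our \emph{match-and-prune} algorithm builds many candidate allocations at once. For each agent, the candidates are grouped into blocks within which her bundles are disjoint, so that one of these bundles is always cheap. Each new chore is placed by a matching between candidates and blocks. When no such matching exists, Hall's theorem identifies candidates that can safely be abandoned. For every fixed $\epsilon>0$, the algorithm comes within a factor $1+\epsilon$ of $\rho(\bs)$ in polynomial time.

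The worst shares are described by the sequence $d_1=1$, $d_{t+1}=d_t(d_t+1)$. Write $h_n=\sum_{t=1}^n1/d_t$. The following is proved in Theorem~\ref{thm:worst}.

\medskip
\noindent{\bf Result 1.2} (Worst-Case Shares){\bf .}
{\em The maximum of $\rho(\bs)$ over the share vectors of $n$ agents is $h_n$. It equals $3/2$ for two agents and $5/3$ for three, and it increases to $h_\infty\approx1.691$.}
\medskip

Next we consider algorithms that know only the shares and the rankings. Here too the additive guarantee is lost, although by a much smaller margin (Theorem~\ref{thm:ordinal}).

\medskip
\noindent{\bf Result 2} (Ordinal Information){\bf .}
{\em For responsive superadditive costs, the optimal WPROPX ratio of deterministic ordinal algorithms is $25/12$. The lower bound needs only five agents.}
\medskip

Finally, we drop responsiveness. For WPROPX we do not obtain the exact ratio in this case, but we show that it remains a small constant (Theorem~\ref{thm:general}).

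\medskip
\noindent{\bf Result 3} (General Superadditive Costs){\bf .}
{\em For superadditive costs and arbitrary shares, a $2$-WPROPX allocation always exists, and no ratio below $h_\infty$ can be guaranteed.}

\subsection{Other Related Works}

The closest earlier results concern equal shares. Akrami and Rathi~\cite{AR} proved that epistemic EFX allocations exist for monotone valuations, and noted that their proof applies to chores. For superadditive costs, such allocations are proportional up to any item. Their method is related to Kuhn's lone-divider procedure~\cite{Kuhn}, which Bogomolnaia and Moulin~\cite{BM} used to obtain guarantees for divisible resources under general preferences. Applying the equal-share result to the $t$ agents with the largest shares, for the best $t$, gives the WPROPX ratio $1+\frac12+\cdots+\frac1n$. We are not aware of a better earlier bound for superadditive costs and unequal shares.

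For goods, Andersen et al.~\cite{ACIS} obtain proportionality up to one item for subadditive valuations and equal shares, and Hoefer et al.~\cite{HSV} treat XOS valuations with unequal shares. For chores, envy-freeness up to any item (EFX) can fail for superadditive costs~\cite{CS}, and even for additive costs~\cite{HT}. Aziz and Li~\cite{AL} establish a different limit of the existence theorem of~\cite{LLW}: WPROPX is incompatible with Pareto optimality, even for positive additive costs.

The numbers $d_t+1$ form Sylvester's sequence. The constant $h_\infty$ and the inequality behind it (Lemma~\ref{lem:sylvester}) are familiar from harmonic bin packing~\cite{LL}. The property that we call an index in Section~\ref{sec:model} appears in topological combinatorics under the name of unavoidable complexes~\cite{JMVZ}, but our proofs use no topology.

\section{Model and Solution Concepts}\label{sec:model}

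There is a set $N=[n]$ of agents and a set $M=[m]$ of chores, also called items. Agent $i$ has a share $s_i>0$, where $\sum_i s_i=1$, and a cost function $c_i:2^M\to\mathbb{R}_{\ge0}$ with $c_i(\emptyset)=0$. Unless stated otherwise, costs are \emph{superadditive}: $c_i(S\cup T)\ge c_i(S)+c_i(T)$ for disjoint $S$ and $T$. In particular, they are monotone. An allocation $\bX=(X_1,\ldots,X_n)$ is a partition of $M$ into possibly empty bundles. In statements about running time, the shares are rational and the costs are accessed by value queries.

\begin{definition}[WPROP1 and WPROPX]
Let $\alpha\ge1$. An allocation $\bX$ is $\alpha$-WPROP1 if every agent $i$ with $X_i\ne\emptyset$ has an item $e\in X_i$ such that
\[
c_i(X_i\setminus\{e\})\le\alpha\, s_i\, c_i(M).
\]
It is $\alpha$-WPROPX if this inequality holds for all $i\in N$ and all $e\in X_i$. We omit $\alpha$ when it is $1$.
\end{definition}

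\begin{definition}[Responsive Costs]
Fix a ranking of $M$ from the worst item to the best. A bundle $T$ \emph{dominates} a bundle $S$ if there is an injection $f:S\to T$ such that each $f(e)$ equals $e$ or is ranked worse than $e$. A cost function $c$ is \emph{responsive} to the ranking if $c(S)\le c(T)$ whenever $T$ dominates $S$.
\end{definition}

When the costs are responsive, the rankings are part of the input.

Most of our arguments use the costs only through the following notions. Given a target ratio $\alpha$, call a bundle $S$ \emph{light} for agent $i$ if $c_i(S)\le\alpha s_ic_i(M)$, and \emph{heavy} otherwise. The empty set is light, and so is every subset of a light bundle. Call $S$ \emph{acceptable} if all its proper subsets are light. Light bundles and singletons are acceptable. An allocation is $\alpha$-WPROPX exactly when every agent's bundle is acceptable to her.

We say that a positive integer $r$ is an \emph{index} of agent $i$ if, among any $r$ pairwise disjoint bundles, at least one is light for her. Every integer larger than an index is also an index. The number
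\[
r_i(\alpha)=\Big\lceil\frac1{\alpha s_i}\Big\rceil
\]
is an index of agent $i$, because that many disjoint heavy bundles would have costs summing to more than $c_i(M)$. Note that $1/r_i(\alpha)$ is the largest unit fraction not exceeding $\alpha s_i$. It is nondecreasing and right-continuous in $\alpha$, so the minimum in~\eqref{eq:rho} exists. We will also use the fact that
\begin{equation}\label{eq:strict}
\alpha s_i<\frac1{r_i(\alpha)-1}\qquad\text{whenever } r_i(\alpha)\ge2 .
\end{equation}

\section{Warm-up: Two Cases without Loss}\label{sec:warmup}

We first record why a hard instance needs both unequal shares and costs that are not supermodular. Both facts follow from known arguments.

\begin{lemma}
If the costs are supermodular, a WPROPX allocation exists for all shares.
\end{lemma}
\begin{proof}
Following Shapley~\cite{Shapley}, let $\hat c_i$ be the additive function with $\hat c_i(\{j\})=c_i([j])-c_i([j-1])$. Then $\hat c_i(M)=c_i(M)$. Since marginal costs are nondecreasing, $c_i(S)\le \hat c_i(S)$ for all $S$. By~\cite{LLW}, the additive costs $\hat c_i$ admit a WPROPX allocation, and this allocation is also WPROPX for the costs $c_i$.
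\end{proof}

\begin{lemma}\label{lem:divider}
If $t$ agents each have index $t$, then $M$ can be divided among them into acceptable bundles. In particular, a WPROPX allocation exists for superadditive costs and equal shares.
\end{lemma}

This is the lone-divider argument~\cite{Kuhn,BM,AR}. We include its proof in the appendix, as Section~\ref{sec:general} uses it in this form.

\section{The Optimal Ratio for Weighted Agents}

In this section we prove the following theorem.

\begin{theorem}\label{thm:main}
Fix any share vector $\bs$.
\begin{enumerate}
\item For every $\alpha$ with $1\le\alpha<\rho(\bs)$, there are superadditive costs, depending only on the number of items, that admit no $\alpha$-WPROP1 allocation and hence no $\alpha$-WPROPX allocation.
\item All superadditive costs admit a $\rho(\bs)$-WPROP1 allocation, and all responsive superadditive costs admit a $\rho(\bs)$-WPROPX allocation.
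\item For every fixed $\epsilon>0$, the guarantees in part~2 can be achieved with ratio $(1+\epsilon)\rho(\bs)$ in polynomial time, with $\bs$ given as part of the input.
\end{enumerate}
Moreover, $\rho(\bs)=1$ if and only if every $s_i$ is a unit fraction.
\end{theorem}

\subsection{Hard Instances}

All our lower bounds use one family of cost functions. For integers $r\ge2$ and $j\in[m]$, let
\[
c^{r,j}(S)=\left\lfloor\frac{|S\cap[j]|}{\lfloor j/r\rfloor+1}\right\rfloor .
\]
This function is superadditive, and it is responsive to the ranking $1,2,\ldots,m$.

\begin{lemma}\label{lem:step}
Suppose $c_i=c^{r,j}$ and $\alpha s_i<1/(r-1)$. Then every bundle that is light for agent $i$ contains at most $\lfloor j/r\rfloor$ items of $[j]$.
\end{lemma}
\begin{proof}
Since $r(\lfloor j/r\rfloor+1)>j$, we have $c_i(M)\le r-1$. Hence $\alpha s_ic_i(M)<1$. The costs are integers, so a light bundle has cost $0$.
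\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $r_i=r_i(\alpha)$. As $\alpha<\rho(\bs)$, the sum $\kappa=\sum_i1/r_i$ is less than $1$. In particular, every $r_i$ is at least $2$. Take $m>n/(1-\kappa)$ and $c_i=c^{r_i,m}$. By~\eqref{eq:strict} and Lemma~\ref{lem:step}, an $\alpha$-WPROP1 allocation has $|X_i|\le m/r_i+1$ for every $i$. It therefore contains at most $\kappa m+n<m$ items, a contradiction.
\end{proof}

Taking $m>qn/(1-\kappa)$ gives the same bound when each agent may drop any fixed number $q$ of items.

\subsection{Match-and-Prune Algorithm}

We now show that the counting obstruction above is the only one. Suppose each agent $i$ has index $r_i$, and let $R$ be a positive integer such that
\begin{equation}\label{eq:R}
\sum_{i\in N}\Big\lfloor\frac{R}{r_i}\Big\rfloor\ge R .
\end{equation}
If $\sum_i1/r_i\ge1$, any common multiple of the $r_i$ will do.

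\paragraph{The Algorithm.}
We maintain $R$ partial allocations $\bX^1,\ldots,\bX^R$ and call the elements of $[R]$ \emph{candidates}. For each agent $i$, choose $\lfloor R/r_i\rfloor$ pairwise disjoint subsets of $[R]$, each of size $r_i$. For each chosen subset $B$, the pair $(i,B)$ is a \emph{block}. The block $(i,B)$ is \emph{open at} candidate $v$ if $v\in B$ and the current bundle $X_i^v$ is light for agent $i$. For a set $\cB$ of blocks, let $\Gamma(\cB)$ be the set of candidates at which some block of $\cB$ is currently open. Algorithm~\ref{alg:match} adds each item to every candidate in $\Gamma(\cB)$, using a different block for each candidate.

\begin{algorithm}[ht]
\caption{\textsf{The Match-and-Prune Algorithm}\label{alg:match}}
\textbf{Input}: Indices $r_1,\ldots,r_n$ and an integer $R$ satisfying~\eqref{eq:R}.

Let $\cB$ be the set of all blocks, and let $X_i^v\gets\emptyset$ for all $i\in N$ and $v\in[R]$.

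\For{$j=1,2,\ldots,m$}{
\While{for some $W\subseteq\Gamma(\cB)$, fewer than $|W|$ blocks of $\cB$ are open at members of $W$}{
Delete from $\cB$ all blocks that are open at a member of $W$.
}
Match each $v\in\Gamma(\cB)$ to a distinct block of $\cB$ that is open at $v$.

For each matched pair $v$ and $(i,B)$, set $X_i^v\gets X_i^v\cup\{j\}$.
}
\textbf{Output}: $\bX^v$, where $v$ maximizes the number of blocks of $\cB$ open at $v$.
\end{algorithm}

\begin{lemma}\label{lem:match}
Algorithm~\ref{alg:match} runs in time polynomial in $n$, $m$ and $R$. It returns an allocation $\bX$ of all the items such that $X_i\setminus\{\max X_i\}$ is light for every agent $i$ with $X_i\neq\emptyset$. At least one agent receives a light bundle, and at least two do if~\eqref{eq:R} is strict.
\end{lemma}
\begin{proof}
Every iteration of the while-loop deletes at least one block. When the loop ends, the required matching exists by Hall's theorem. A maximum matching computation finds either this matching or a violating set $W$, which gives the running time. For correctness we establish two invariants.

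\begin{claim}\label{claim:open}
At all times, every block is open at some candidate.
\end{claim}

Fix a block $(i,B)$. The blocks of agent $i$ are disjoint, so an item can enter a bundle $X_i^v$ with $v\in B$ only through this block. The block is matched at most once for each item. Hence the $r_i$ bundles $X_i^v$, $v\in B$, are pairwise disjoint. Since $r_i$ is an index, one of them is light, which proves the claim.

\begin{claim}\label{claim:surplus}
The difference $|\cB|-|\Gamma(\cB)|$ never decreases, and $\cB$ is never empty.
\end{claim}

By~\eqref{eq:R}, initially $\cB$ is nonempty and the difference is nonnegative. Adding items cannot enlarge $\Gamma(\cB)$, because a heavy bundle stays heavy. A deletion step removes fewer than $|W|$ blocks from $\cB$, and it removes all of $W$ from $\Gamma(\cB)$. The difference thus increases strictly. It is then positive, so $\cB$ is still nonempty. This proves the claim.

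By the two claims, $\Gamma(\cB)$ is nonempty at the end, and so it contains the output candidate $v$. As $\Gamma(\cB)$ only shrinks, $v$ was matched in every round. Hence $\bX^v$ allocates each item exactly once. Every item, including the last item of each bundle, was added to a bundle that was light at the time. This proves the assertion about $X_i\setminus\{\max X_i\}$.

Finally, some block is open at $v$, so its agent has a light bundle. If~\eqref{eq:R} is strict, then $|\cB|>|\Gamma(\cB)|$ at the end by Claim~\ref{claim:surplus}. By Claim~\ref{claim:open} and the pigeonhole principle, two blocks are then open at a common candidate, and hence at least two are open at $v$. They belong to different agents, since the blocks of one agent are disjoint.
\end{proof}

To pass from one item to any item, we use the picking reduction of Bouveret and Lema\^itre~\cite{BL}, which was adapted to WPROPX in~\cite{LLW}. It needs only responsiveness.

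\begin{lemma}\label{lem:reduction}
Suppose the costs are responsive, each agent $i$ has index $r_i$, and $R$ satisfies~\eqref{eq:R}. Then an allocation into acceptable bundles can be found in time polynomial in $n$, $m$ and $R$.
\end{lemma}
\begin{proof}
Let $\sigma_i(j)$ be the $j$-th worst item of agent $i$, and put $c_i'(S)=c_i(\sigma_i(S))$. Each $c_i'$ is responsive to the ranking $1,\ldots,m$, and the relabeling preserves indices. Let $\bX'$ be the output of Algorithm~\ref{alg:match} for these costs.

For $j=m,m-1,\ldots,1$, let the agent $i$ with $j\in X_i'$ pick her best remaining item of the original instance. Call the resulting allocation $\bX$. Only $m-j$ items are gone before turn $j$, so the item picked is among $\sigma_i(j),\ldots,\sigma_i(m)$. Consequently, if $e\in X_i$ was picked at turn $j$, responsiveness gives
\[
c_i(X_i\setminus\{e\})\le c_i'(X_i'\setminus\{j\})\le c_i'(X_i'\setminus\{\max X_i'\}).
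\]
The last bundle is light by Lemma~\ref{lem:match}, so $X_i$ is acceptable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, remaining parts]
For part~2, take $\alpha=\rho(\bs)$ and $r_i=r_i(\alpha)$, and let $R$ be the least common multiple of the $r_i$. Then~\eqref{eq:R} holds, and Lemmas~\ref{lem:match} and~\ref{lem:reduction} give the two allocations. Part~3 only requires a smaller choice of $R$, which we give in the appendix. For the last assertion, note that $1/r_i(1)\le s_i$, with equality exactly when $s_i$ is a unit fraction. Thus $\sum_i1/r_i(1)\ge1$ if and only if all shares are unit fractions.
\end{proof}

Lemma~\ref{lem:match} uses superadditivity only through the indices, so it also applies to arbitrary monotone costs. Let $\mu_i(r)$ be the maximum, over all partitions of $M$ into $r$ bundles, of agent $i$'s cost for the cheapest bundle. This is the benchmark of~\cite{BM} with $r$ parts. Call a bundle light if it costs at most $\mu_i(r_i)$. The lemma then shows that, whenever $\sum_i1/r_i\ge1$, all agents can simultaneously be held to cost $\mu_i(r_i)$ up to one item. The costs $c^{r_i,m}$, for which $\mu_i(r_i)=0$, show that this condition is necessary.

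\subsection{Worst-Case Shares}

Recall that $d_1=1$, $d_{t+1}=d_t(d_t+1)$ and $h_n=\sum_{t\le n}1/d_t$. Since $d_t\ge2^{t-1}$, we have $h_n<2$. Since $1/(d_t+1)=1/d_t-1/d_{t+1}$, we have
\begin{equation}\label{eq:telescope}
\sum_{i<t}\frac1{d_i+1}=1-\frac1{d_t}.
\end{equation}
We need the following $n$-term form of a standard inequality from bin packing~\cite{LL}.

\begin{lemma}\label{lem:sylvester}
If positive integers $k_1\le\cdots\le k_n$ satisfy $\sum_i1/(k_i+1)<1$, then $\sum_i1/k_i\le h_n$.
\end{lemma}
\begin{proof}
If $k_i=d_i$ for all $i$, equality holds. Otherwise let $t$ be the first position with $k_t\ne d_t$. By~\eqref{eq:telescope}, $\sum_{i\ge t}1/(k_i+1)<1/d_t$. Thus $k_t\ge d_t$, and so $k_i\ge d_t+1$ for all $i\ge t$. If $t=n$, we are done. If $t<n$, the lemma follows from
\[
\sum_{i\ge t}\frac1{k_i}\le\frac{d_t+2}{d_t+1}\sum_{i\ge t}\frac1{k_i+1}<\frac{d_t+2}{d_t(d_t+1)}=\frac1{d_t}+\frac1{d_{t+1}}.\qedhere
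\]
\end{proof}

\begin{theorem}\label{thm:worst}
For $n$ agents, $\max_{\bs}\rho(\bs)=h_n$. The maximum is attained at $s_i=1/(h_nd_i)$.
\end{theorem}
\begin{proof}
Suppose $\rho(\bs)>h_n$, and let $r_i=r_i(h_n)$. Then $\sum_i1/r_i<1$, so every $r_i\ge2$. By~\eqref{eq:strict}, $\sum_i1/(r_i-1)>h_n$, which contradicts Lemma~\ref{lem:sylvester}.

Now let $s_i=1/(h_nd_i)$ and $\alpha<h_n$. Then $r_i(\alpha)\ge d_i+1$ for all $i$, and~\eqref{eq:telescope} gives $\sum_i1/r_i(\alpha)<1$. Hence $\rho(\bs)\ge h_n$.
\end{proof}

\section{Ordinal Setting}\label{sec:ordinal}

An \emph{ordinal} algorithm receives only the shares and the rankings. It has ratio $\alpha$ if its output is $\alpha$-WPROPX for all superadditive costs that are responsive to these rankings.

\begin{theorem}\label{thm:ordinal}
For responsive superadditive costs, there is a deterministic polynomial-time ordinal algorithm with ratio $25/12$. No deterministic ordinal algorithm has a smaller ratio, even for five agents with the same ranking.
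\end{theorem}

\subsection{Lower Bound}

\begin{lemma}\label{lem:ordinal-lower}
Let $\bs=\frac1{25}(12,4,3,3,3)$ and $m=121$, and let every ranking be $1,\ldots,m$. For $\alpha<25/12$, no allocation is $\alpha$-WPROPX for all responsive superadditive costs.
\end{lemma}
\begin{proof}
Suppose $\bX$ is such an allocation. Put $(r_1,\ldots,r_5)=(2,4,5,5,5)$, so that $\alpha s_i<1/(r_i-1)$ for all $i$. The cost of agent $i$ may be $c^{r_i,j}$ for any $j$. Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{eq:prefix}
\big|(X_i\setminus\{e\})\cap[j]\big|\le\lfloor j/r_i\rfloor\qquad\text{for all } i\in N,\ e\in X_i,\ j\in[m].
\end{equation}

Call an agent \emph{short} if her bundle is contained in $[3]$. By~\eqref{eq:prefix} with $j=3$, an agent $i$ who is not short holds at most $\lfloor3/r_i\rfloor$ items of $[3]$, and a short agent holds at most one more than that. Since $\sum_i\lfloor3/r_i\rfloor=1$, at least two agents are short.

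Hence at most three agents hold items outside $[3]$, and their values $1/r_i$ sum to at most $\frac12+\frac14+\frac15=\frac{19}{20}$. By~\eqref{eq:prefix} with $j=m$, each of them has at most $m/r_i+1$ items. Thus $m-3\le\frac{19}{20}m+3$. This means $m\le120$, a contradiction.
\end{proof}

\subsection{A Matching Algorithm}

As in the ordinal algorithm of~\cite{LLW}, the agents with small shares each take one of the worst items, and the other agents split the rest. We choose the two groups according to the rounded shares.

\begin{definition}[Roomy Vectors]
Let $2\le r_1\le\cdots\le r_n$ be integers with $\sum_i1/r_i\ge1$. Their \emph{cutoff} is the least $a$ such that $\sum_{i\le a}1/r_i\ge1$. The vector $(r_1,\ldots,r_n)$ is \emph{roomy} if
\[
n-a\ge a-1,\qquad\text{or}\qquad n-a\ge a-2\ \text{ and }\ \sum_{i\le a}\frac1{r_i}>1 .
\]
\end{definition}

The constant $25/12$ comes from the next lemma, which is proved in the appendix. Its second part is used in Section~\ref{sec:general}.

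\begin{lemma}\label{lem:roomy}
Let $2\le r_1\le\cdots\le r_n$ be integers, and let $T=\sum_i1/(r_i-1)$. In each of the following cases, $\sum_i1/r_i\ge1$ and the vector is roomy:
\begin{enumerate}
\item $T>25/12$;
\item $T>2$, $r_1\ge3$, and $r_t>t$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsf{Ordinal Algorithm for Superadditive Costs}\label{alg:ordinal}}
\textbf{Input}: Shares $s_1\ge\cdots\ge s_n$ and the common ranking $1,\ldots,m$.

Let $r_i\gets r_i(25/12)$ for all $i$. If $r_1=1$, give all items to agent $1$ and stop.

Let $a$ be the cutoff of $(r_1,\ldots,r_n)$.

Give the first $\min\{m,n-a\}$ items to distinct agents among $a+1,\ldots,n$.

\For{$j=n-a+1,\ldots,m$}{
Give item $j$ to the first agent $i\le a$ with $|X_i|<\lfloor j/r_i\rfloor$.
}
\textbf{Output}: Allocation $\bX$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
The lower bound is Lemma~\ref{lem:ordinal-lower}. For the upper bound, let $\alpha=25/12$. The picking procedure in the proof of Lemma~\ref{lem:reduction} uses only the rankings, so we may assume that every ranking is $1,\ldots,m$. We run Algorithm~\ref{alg:ordinal}. If $r_1=1$, then $M$ is light for agent $1$ and we are done. Otherwise~\eqref{eq:strict} gives $\sum_i1/(r_i-1)>25/12$, so the vector is roomy by Lemma~\ref{lem:roomy}.

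We first check that each item $j$ in the loop has a recipient. Since $\lfloor j/r\rfloor\ge(j+1)/r-1$,
\[
\sum_{i\le a}\Big\lfloor\frac j{r_i}\Big\rfloor\ge(j+1)\sum_{i\le a}\frac1{r_i}-a .
\]
The left side is an integer. It is therefore at least $j-(a-1)$, and at least $j-(a-2)$ if $\sum_{i\le a}1/r_i>1$. By roominess, it is at least $j-(n-a)$. The first $a$ agents hold only $j-1-(n-a)$ items at this point, so one of them can receive item $j$.

Each agent $i>a$ gets at most one item, which is acceptable. Consider an agent $i\le a$ with bundle $X_i=\{x_1<\cdots<x_p\}$. By the allocation rule, $x_t\ge tr_i$ for every $t$. As in a standard argument for shifted set families~\cite{Frankl}, the $r_i$ bundles
\[
\{\ell,\ r_i+\ell,\ \ldots,\ (p-1)r_i+\ell\},\qquad \ell=1,\ldots,r_i,
\]
are pairwise disjoint subsets of $M$, and each dominates $X_i$. One of them is light, and hence so is $X_i$.
\end{proof}

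\section{General Superadditive Costs}\label{sec:general}

Without responsiveness, dropping the last item of a bundle says nothing about dropping another item. We handle this by handing the last items to agents who receive nothing else.

\begin{theorem}\label{thm:general}
For superadditive costs and arbitrary shares, a $2$-WPROPX allocation exists. No ratio below $h_\infty=\lim_n h_n$ can be guaranteed for all numbers of agents.
\end{theorem}
\begin{proof}
The lower bound follows from Theorems~\ref{thm:main} and~\ref{thm:worst}. For the upper bound, let $\alpha=2$. If $r_i(2)=1$ for some $i$, give all items to that agent. Otherwise, by~\eqref{eq:strict}, it suffices to prove the following statement: any agents with indices $2\le r_1\le\cdots\le r_n$ and $\sum_i1/(r_i-1)>2$ admit an allocation into acceptable bundles.

\emph{Case 1: $r_t\le t$ for some $t$.} The first $t$ agents all have index $t$. Divide $M$ among them by Lemma~\ref{lem:divider}.

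\emph{Case 2: $r_t>t$ for all $t$, and $r_1\ge3$.} The vector is roomy by Lemma~\ref{lem:roomy}. Let $a$ be its cutoff. Run Algorithm~\ref{alg:match} on the first $a$ agents, with $R$ a common multiple of their indices. By Lemma~\ref{lem:match}, at most $a-1$ of them get heavy bundles, and at most $a-2$ do if $\sum_{i\le a}1/r_i>1$. By roominess, there are thus at most $n-a$ heavy bundles. Remove the last item of each, and give the removed items to distinct agents among $a+1,\ldots,n$. Every bundle is now light or a singleton.

\emph{Case 3: $r_t>t$ for all $t$, and $r_1=2$.} Here $r_i\ge3$ for all $i\ge2$, and $\sum_{i\ge2}1/(r_i-1)>1$. Form a new instance with two copies of each of the agents $2,\ldots,n$, where each copy has the same light bundles and index as the original. The sum of the values $1/(r_i-1)$ in this instance exceeds $2$, and all indices are at least $3$. By Cases~1 and~2, it has an allocation into acceptable bundles.

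Let $M_1$ be the set of items held by the first copies, and $M_2$ the set held by the second copies. Agent $1$ has index $2$, so one of these sets, say $M_1$, is light for her. Give $M_1$ to agent $1$, and give every other agent the bundle of her second copy.
\end{proof}

\section{Conclusion}

In this paper, we determined how much of weighted proportionality survives when additive costs are replaced by superadditive ones. For WPROP1, and for WPROPX with responsive costs, the loss is exactly that of rounding the shares down to unit fractions, and its supremum is $h_\infty\approx1.691$. For deterministic ordinal algorithms and responsive costs, the optimal WPROPX ratio is $25/12$.

Two questions remain. The first is whether responsiveness is needed in Theorem~\ref{thm:main}. A positive result without it would follow if indices with $\sum_i1/r_i\ge1$ always allowed an allocation into acceptable bundles. This would close the gap between $h_\infty$ and $2$ in Theorem~\ref{thm:general}. The second is whether the ratio $\rho(\bs)$ itself can be attained in polynomial time, since the least common multiple used by our algorithm can be exponentially large.

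\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:divider}}

We show by induction on $t$ that $t$ agents can divide a set $S$ into acceptable bundles whenever none of them has $t$ disjoint heavy subsets of $S$.

One agent repeatedly removes an inclusion-minimal heavy subset of $S$, until the remainder is light for her. She removes at most $t-1$ sets. Together with the remainder and some empty sets, they form a partition of $S$ into $t$ parts, all acceptable to her. Join each agent to the parts that she accepts. If this bipartite graph has a perfect matching, we are done. This covers the case $t=1$.

Otherwise, take an inclusion-minimal family of parts with fewer neighbors than members, and let its size be $u+1$. Every part has a neighbor, so $1\le u<t$. By minimality and Hall's theorem, any $u$ of these parts can be matched, and the matching uses all neighbors of the family. Allocate $u$ of the parts in this way. They are unacceptable, and hence heavy, for each of the other $t-u$ agents. None of these agents therefore has $t-u$ disjoint heavy subsets of the remaining items, and the induction hypothesis applies.

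For equal shares, every agent has index $r_i(1)=n$, which gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:main}, Part 3}

We may assume that $\epsilon\le1$ is rational. It suffices to achieve the ratio $(1+\epsilon)^2\rho(\bs)$ and then rescale $\epsilon$. Let $\alpha$ be the first of $1,1+\epsilon,(1+\epsilon)^2,\ldots$ with $\sum_i1/r_i(\alpha)\ge1$. Then $\alpha\le(1+\epsilon)\rho(\bs)$, and $\alpha$ is found in $O(1/\epsilon)$ trials because $\rho(\bs)<2$. Write $r_i=r_i(\alpha)$ and set
\[
r_i'=\begin{cases} r_i&\text{if } r_i<6/\epsilon,\\ \lceil r_i/(1+\epsilon)\rceil&\text{otherwise.}\end{cases}
\]
In both cases $r_i'\ge r_i((1+\epsilon)\alpha)$, so $r_i'$ is an index for the target ratio $(1+\epsilon)\alpha$. In the second case we also have $r_i'\le r_i/(1+\epsilon/2)$, because
\[
\frac{r_i}{1+\epsilon/2}-\frac{r_i}{1+\epsilon}\ge\frac{\epsilon r_i}{6}\ge1 .
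\]

Let $L$ be the least common multiple of the positive integers below $6/\epsilon$, and let $R=L\lceil2n/\epsilon\rceil$. Let $\kappa$ be the sum of $1/r_i$ over the agents in the first case. These agents contribute exactly $\kappa R$ to $\sum_i\lfloor R/r_i'\rfloor$, which suffices for~\eqref{eq:R} if $\kappa\ge1$. Otherwise $1-\kappa\ge1/L$, and the other agents contribute at least
\[
(1+\epsilon/2)(1-\kappa)R-n\ \ge\ (1-\kappa)R+\frac{\epsilon R}{2L}-n\ \ge\ (1-\kappa)R .
\]
So~\eqref{eq:R} holds for the indices $r_i'$. Since $R=O(n)$ for fixed $\epsilon$, Lemmas~\ref{lem:match} and~\ref{lem:reduction} complete the proof. \qed

\subsection{Proof of Lemma~\ref{lem:roomy}}

In both cases $T>2>h_n$, so $\sum_i1/r_i\ge1$ by Lemma~\ref{lem:sylvester}. Let $a$ be the cutoff, and suppose that the vector is not roomy. Put
\[
k_i=r_i-1,\qquad b=a-1,\qquad K=k_a,\qquad \theta=(K+1)\Big(1-\sum_{i\le b}\frac1{k_i+1}\Big).
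\]
By the choice of $a$ we have $0<\theta\le1$, and $\theta=1$ exactly when $\sum_{i\le a}1/r_i=1$. As the vector is not roomy, $n-b\le b$, and $n-b\le b-1$ if $\theta<1$.

For $i\le b$, let $y_i=(K-k_i)/(k_i+1)\ge0$, and let $\Lambda=\sum_{i\le b}(1-1/k_i)y_i$. Clearing denominators verifies the identity
\[
\frac1{k_i}+\frac1K=\frac1K\left(\frac{2(K+1)}{k_i+1}-\Big(1-\frac1{k_i}\Big)y_i\right).
\]
Summing over $i\le b$ gives
\[
\sum_{i\le b}\frac1{k_i}+\frac bK=2+\frac{2-2\theta-\Lambda}{K}.
\]
Also $T\le\sum_{i\le b}1/k_i+(n-b)/K$. If $\theta=1$, these facts give $T\le2$, a contradiction. Hence $0<\theta<1$ and $n\le2b-1$, and
\begin{equation}\label{eq:T}
T\le2+\frac{1-2\theta-\Lambda}{K}.
\end{equation}

\paragraph{Part 1.}
By~\eqref{eq:T}, we obtain the contradiction $T\le25/12$ once we show that
\begin{equation}\label{eq:goal}
2\theta+\Lambda\ge1-\frac K{12}.
\end{equation}
Call $k_i$ a \emph{middle value} if $i\le b$ and $1<k_i<K$. Only middle values contribute to $\Lambda$. Let $y$ be the sum of $y_i$ over the middle values. In the expression $\theta=K+1-\sum_{i\le b}(K+1)/(k_i+1)$, the $i$-th summand is $1$ if $k_i=K$, is $(K+1)/2$ if $k_i=1$, and is $1+y_i$ otherwise. Therefore $\theta+y$ is a positive multiple of $1/2$, and it is an integer when $K$ is odd.

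\emph{There are no middle values.} Then $\theta\ge1/2$, and~\eqref{eq:goal} holds.

\emph{There are middle values, all at least $3$.} Then $K\ge4$ and $2\theta+\Lambda\ge\frac23(\theta+y)$. This proves~\eqref{eq:goal} if $\theta+y\ge1$ or $K\ge8$. Otherwise $\theta+y=1/2$ and $K\in\{4,6\}$. The condition $y<1/2$ leaves four possibilities, and each satisfies~\eqref{eq:goal}:
\begin{center}
\begin{tabular}{c|c|ccc|cc}
$K$ & middle values & $y$ & $\theta$ & $\Lambda$ & $2\theta+\Lambda$ & $1-K/12$\\
\hline
$4$ & $3$ & $1/4$ & $1/4$ & $1/6$ & $2/3$ & $2/3$\\
$6$ & $4$ & $2/5$ & $1/10$ & $3/10$ & $1/2$ & $1/2$\\
$6$ & $5$ & $1/6$ & $1/3$ & $2/15$ & $4/5$ & $1/2$\\
$6$ & $5,5$ & $1/3$ & $1/6$ & $4/15$ & $3/5$ & $1/2$
\end{tabular}
\end{center}

\emph{Some middle value equals $2$.} Then $K\ge3$ and $\Lambda\ge(K-2)/6$, which proves~\eqref{eq:goal} for $K\ge6$. Three cases remain.
\begin{itemize}
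\item If $K=3$, then $y$ is a multiple of $1/3$ and $\theta+y$ is an integer. So $\theta\ge1/3$, and $2\theta+\Lambda\ge5/6>3/4$.
\item If $K=4$, the middle values $2$ and $3$ contribute $1/3$ and $1/6$ to $\Lambda$. So $\Lambda\ge2/3$ unless the list of middle values is $(2)$ or $(2,3)$. In these cases $y$ is $2/3$ or $11/12$, so $\theta$ is at least $1/3$ or $1/12$, respectively. Both give $2\theta+\Lambda\ge2/3$.
\item If $K=5$, the middle value $2$ contributes $1$ to $y$ and $1/2$ to $\Lambda$. Since $\theta+y$ is an integer and $0<\theta<1$, there is another middle value. It contributes at least $3/20$ to $\Lambda$, so $\Lambda\ge13/20>7/12$.
\end{itemize}

\paragraph{Part 2.}
Now $k_i\ge2$ and $k_i\ge i$ for all $i$. Let $\tau=\sum_{i>b}1/k_i$. Since $n\le2b-1$,
\[
\tau\le\frac{b-1}K\qquad\text{and}\qquad\tau\le\sum_{i=b+1}^{2b-1}\frac1i<\ln2<0.7 .
\]

Suppose first that $K\ge7$. For $2\le k\le K$, the inequality $(k-2)(K-k)\ge0$ rearranges to
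\[
\frac1k+\frac1{2K}\le\frac{3(K+1)}{2K}\cdot\frac1{k+1}.
\]
We sum this over $k_1,\ldots,k_b$, use $\sum_{i\le b}1/(k_i+1)<1$, and average the two bounds on $\tau$. This gives
\[
T\le\sum_{i\le b}\frac1{k_i}+\frac{b-1}{2K}+0.35<1.85+\frac1K<2 ,
\]
a contradiction.

Suppose next that $K\le6$. Then $b\le5$, because $K=k_{b+1}\ge b+1$. The sum $\sum_{i=b+1}^{2b-1}1/i$ increases with $b$, so $\tau\le\frac16+\frac17+\frac18+\frac19<\frac59$. At most two of $k_1,\ldots,k_b$ equal $2$, since $\sum_{i\le b}1/(k_i+1)<1$. Moreover, $\frac1k-\frac{4}{3(k+1)}$ equals $\frac1{18}$ for $k=2$ and is nonpositive for $k\ge3$. Hence
\[
T=\sum_{i\le b}\frac1{k_i}+\tau<\frac43+\frac2{18}+\frac59=2,
\]
again a contradiction. \qed

\end{document}
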